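# Near-Optimal Agnostic Active Local Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When predictions are needed at only a few points, one would like to avoid paying for the labels that training a whole model requires. In active local learning, introduced by Backurs, Blum and Gupta, the learner answers each test point from a few labels in an unlabeled pool, and its answers must together form a single $\epsilon$-optimal hypothesis. For $L$-Lipschitz regression on the line, the best known bound is $\tilde O(1/\epsilon^4)$ labels per prediction, against a lower bound of $\Omega(1/\epsilon^2)$. The difficulty is that a prediction can depend on a region too large for uniform convergence at the optimal budget. We show that $\tilde O(1/\epsilon^2)$ labels suffice for every $L$, every distribution and every convex Lipschitz loss. For exp-concave losses, including the squared loss, $\tilde O(1/\epsilon)$ labels suffice. We also reduce the cost of estimating the best error in the class from $\tilde O(1/\epsilon^6)$ to $\tilde O(1/\epsilon^2)$. All three bounds are optimal up to logarithms, and are attained non-adaptively. In dimension $d\ge 2$, we show that non-adaptive local learners need $\Omega(1/\epsilon^{d+1})$ labels.

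## 1 Introduction

A line of work in learning theory asks what can be found out about the best hypothesis in a class from far fewer labels than it takes to learn that hypothesis [1, 3, 4, 5]. One may want its error rate, in order to decide whether a labeling effort is worthwhile. One may instead want its prediction at a single point, such as one patient, while opening as few records of other patients as possible.

We study the formulation of Backurs, Blum and Gupta [1]. The class consists of the $L$-Lipschitz functions from $[0,1]$ to $[0,1]$, where $L$ is large, and the distribution is arbitrary. A "local learner" receives a test point, requests some labels, and predicts. It keeps no memory between test points, yet its predictions must form one $L$-Lipschitz function with excess error at most $\epsilon$. It is shown in [1] that $\tilde O(1/\epsilon^4)$ labels per prediction suffice, and that the optimal error can be estimated with $\tilde O(1/\epsilon^6)$ labels. Neither bound depends on $L$. To our knowledge, the right dependence on $\epsilon$ has remained open for both problems.

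The obstacle is long-range dependence. A chain of tight Lipschitz constraints can make the correct prediction at $x$ depend on labels at distance of order $1/(\epsilon L)$. Uniform convergence over a window of this length requires order $1/\epsilon^3$ labels.

Our method resembles an idea of Rittler and Chaudhuri [2] from multi-group active learning. Their learner concentrates on a shrinking region but cannot ignore the rest of the space. It accounts for the rest through one representative hypothesis, from which it needs only one number per group. This costs no more than estimating the bias of a coin, however complex the class is.

We aim for the same cost with a window that shrinks around the test point. In each round we fit a representative on a small sample, keep only its value at the midpoint of the window, and discard the half that does not contain the test point. The representative may overfit badly. Our main technical result is that its midpoint value is nevertheless about as good as a one-parameter estimate.

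This gives a local learner with label complexity $\tilde O(1/\epsilon^2)$ for convex losses and $\tilde O(1/\epsilon)$ for exp-concave losses. Up to logarithms, these are the costs of learning a *constant* function. The same analysis yields an $\tilde O(1/\epsilon^2)$ estimator of the optimal error. Finally, we show that for non-adaptive learners this phenomenon is particular to the line.

## 2 Related Work

### 2.1 Local Learning

The closest work is [1], which treats the absolute loss. It cuts the line into shifted windows of length $1/(\epsilon L)$, runs empirical risk minimization (ERM) in the window of the test point, and interpolates across short buffers. It estimates the optimal error by evaluating this predictor at $O(1/\epsilon^2)$ random points, and it extends both results to any fixed dimension. We reuse its shifted windows as our starting partition. Related testing problems were studied earlier for unions of intervals [3, 4, 5].

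Local learners are a type of local computation algorithm [6]. Another type is the local filter, which repairs a function so that it becomes monotone or Lipschitz [7, 8]. Filters on the line also fix values recursively, starting from a midpoint. Their guarantees do not include coming within an additive $\epsilon$ of the best fit to noisy labels. Agnostic proper learning of an entire Lipschitz function is studied in [9].

**Table 1.** Label complexity for $L$-Lipschitz functions on the line. The $\tilde O$ notation hides factors polylogarithmic in $1/\epsilon$ and $1/\delta$, and hides no dependence on $L$.

| | Local learning, absolute loss | Local learning, squared loss | Estimating the optimal absolute loss |
|---|---|---|---|
| Backurs, Blum and Gupta [1] | $\tilde O(1/\epsilon^4)$ | not treated | $\tilde O(1/\epsilon^6)$ |
| This work | $\tilde O(1/\epsilon^2)$ | $\tilde O(1/\epsilon)$ | $\tilde O(1/\epsilon^2)$ |
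| Lower bound | $\Omega(1/\epsilon^2)$ | $\Omega(1/\epsilon)$ | $\Omega(1/\epsilon^2)$ |

### 2.2 Active Learning

Agnostic active learners traditionally save labels by querying where the surviving hypotheses disagree [10]. Their label complexity still grows with the complexity of the class, even when it is optimal [11]. For Lipschitz regression with squared loss, active sampling does not improve on the passive rate, so learning the whole function takes $\Omega(\epsilon^{-3/2})$ labels already for $L=1$ [13]. A representative hypothesis is used in [2], and the multi-group bounds of that paper were later improved in [12].

We use several known tools. Tracking the derivative of a value function is the standard dynamic program for Lipschitz regression [14]. Our Lemma 4 is in the spirit of the contraction results for monotone solutions of conservation laws, which are also proved through inverse functions [15]. The route from exp-concavity to fast rates through exponential moments is classical [16]. Section 7 uses multilevel Monte Carlo [17, 18].

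## 3 Preliminaries

### 3.1 Learning Problem

Let $D$ be a distribution over $[0,1]\times\mathcal Y$. For $L\ge1$, let $\mathcal H_L$ be the class of $L$-Lipschitz functions $[0,1]\to[0,1]$. A *loss* is a function $\ell:[0,1]\times\mathcal Y\to[0,1]$ that is convex and 1-Lipschitz in its first argument. The main examples are $|z-y|^p/p$ with $\mathcal Y=[0,1]$ and $p\ge1$. We write
$$\mathrm{err}(f):=\mathbb E_D\,\ell(f(x),y),\qquad \nu:=\inf_{f\in\mathcal H_L}\mathrm{err}(f),$$
and call $\nu$ the noise rate. No assumption is made on $D$ or $\nu$. Throughout, $\epsilon,\delta\in(0,1/2]$.

### 3.2 Active Learning Model

We use the model of [1]. During preprocessing, the learner draws a pool of $n$ i.i.d. examples from $D$, whose labels are hidden, and tosses its coins. Given a test point $x$, it requests some labels from the pool and returns a value $\hat f(x)$. Nothing is stored between test points, so the labeled pool and the coins determine a function $\hat f$.

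An *$(\epsilon,\delta)$-local learner* guarantees that, with probability $\ge1-\delta$, both $\hat f\in\mathcal H_L$ and $\mathrm{err}(\hat f)\le\nu+\epsilon$. Its *label complexity* is the largest number of labels requested for one test point. It is *non-adaptive* if its requests depend only on $x$, the unlabeled pool and the coins. The learner of [1] is non-adaptive.

## 4 Challenges in Active Local Learning

We first recall a related idea, and then explain why it does not apply directly.

### 4.1 Background on Representative Hypotheses

Suppose that all hypotheses still under consideration agree outside a region $R$. Their errors outside $R$ then coincide, so a single representative can be evaluated there on behalf of all of them, using $O(1/\epsilon^2)$ labels [2]. The complexity of the class matters only inside $R$.

On the line, such agreement can be imposed. Suppose we commit to values at both ends of an interval $R$, which we call *pins*. Any two Lipschitz functions through these pins can be made to agree outside $R$ without changing them inside. From then on, labels outside $R$ are irrelevant to predictions inside it. The problem is to choose the pins.

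### 4.2 Labeling Near the Test Point: Not Enough

A good value at a point cannot always be read from the labels near it.

**Example 1.** Take the absolute loss, labels in $\{0,1\}$, and equal mass on points $p_1,\dots,p_{2m}$ with spacing $1/(2L)$. Let $\mathbb E[2y-1\mid p_i]=(-1)^i/2$, halved at the two ends. These labels pull $f$ into a zigzag in which every Lipschitz constraint is tight, but they do not determine its height.

Now add a bias $b/(12m)$ on the last $m$ points, for an unknown sign $b$. The best zigzag alternates between $1/2$ and $1$ if $b=1$, and between $0$ and $1/2$ if $b=-1$. Lemma 9 shows that if $\epsilon<1/(96m)$, then the value at $p_1$ of any $\epsilon$-optimal hypothesis determines $b$. Yet only labels at distance at least $m/(2L)$ from $p_1$ depend on $b$.

The learner must therefore consult a window of length of order $1/(\epsilon L)$. With $\tilde O(1/\epsilon^2)$ labels in such a window, uniform convergence certifies an excess error of only about $\sqrt\epsilon$.

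## 5 General Agnostic Local Learning

### 5.1 An Agnostic Algorithm

Rescale the line by $t=Lx$, and call a function of $t$ *admissible* if it is 1-Lipschitz with values in $[0,1]$. Let $I:=\lceil\log_2(8/\epsilon)\rceil$. Choose $s\in\{0,\dots,2^I-1\}$ to minimize the number of pool points at distance less than $1/2$ from $s+2^I\mathbb Z$.

For $-I\le k\le I$, the *cells* of level $k$ are the intervals $[s+j2^k,\ s+(j+1)2^k)$ with $j\in\mathbb Z$. Cells of level $-I$ are *leaves*, all other cells are *internal*, and those of level $I$ are *top* cells. We write $|C|$ for the number of pool points in a cell $C$.

Algorithm 1 descends from a top cell to the leaf containing the test point, placing one pin in each round.

> **Algorithm 1: General Agnostic Algorithm** (with sample size $N$)
>
> *Preprocessing.* For each internal cell $C$, form $S_C$ by keeping each pool point of $C$ independently with probability $\min\{1,N/|C|\}$. If more than $2N$ points are kept, set $S_C\gets\emptyset$.
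>
> *Prediction at $x$.*
>
> 1. Let $C$ be the top cell containing $Lx$. Pin both of its ends to $1/2$.
> 2. While $C$ is not a leaf:
>    - Request the labels of $S_C$.
>    - Let $h_C$ be an ERM on $S_C$ among admissible functions through the two pins of $C$. Break ties by the smallest value at the midpoint $c$ of $C$.
>    - Pin $c$ to $h_C(c)$, and replace $C$ by its half containing $Lx$.
> 3. Return the linear interpolation of the two pins of $C$, evaluated at $Lx$.

The pin placed in a cell does not depend on which test point led there, and it is compatible with the pins at the ends of that cell. Hence $\hat f\in\mathcal H_L$ always holds.

### 5.2 Guarantees

The excess error of $\hat f$ is essentially a sum of regrets, one for each pin. To bound them, we consider the least loss achievable on a cell as a function of the midpoint value. Subsampling can shift this function by a large amount, but only its *derivative* affects the pin. We show that the Lipschitz constraints never amplify an error in this derivative. The sampling errors then accumulate no faster than a sum of independent, centered terms, regardless of the length of the cell.

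**Theorem 1.** *For all $\epsilon$, $\delta$ and $L$, and every loss, Algorithm 1 with a suitable $N$ and a pool of size $O((L+\log(1/\delta))/\epsilon^2)$ is a non-adaptive $(\epsilon,\delta)$-local learner for every $D$. Its label complexity is*
$$O\left(\frac{\log^3(1/\epsilon)\,\log(1/(\epsilon\delta))}{\epsilon^2}\right).$$

The pool is also smaller than the $\tilde O(L/\epsilon^4)$ examples used in [1]. All proofs are in the Appendix.

### 5.3 Comparison to Lower Bounds

If the marginal is a point mass, the learner is only estimating the bias of a coin. This gives the following elementary bounds, which also hold for adaptive learners.

**Proposition 1.** *Let $\delta\le1/10$, and let $\epsilon$ be sufficiently small. For the absolute loss, $\Omega(\log(1/\delta)/\epsilon^2)$ labels are necessary both for local learning and for estimating $\nu$ within $\epsilon$. For the loss $|z-y|^p/p$ with fixed $p>1$, local learning requires $\Omega(\log(1/\delta)/\epsilon)$ labels.*

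Theorem 1 is therefore optimal up to factors of $\log(1/\epsilon)$.

## 6 Exp-Concave Local Learning

For $\beta\in(0,1]$, a loss is *$\beta$-exp-concave* if $z\mapsto e^{-\beta\ell(z,y)}$ is concave for every $y$. For $p>1$, the loss $|z-y|^p/p$ has this property with $\beta=\min\{1,p-1\}$, since it is continuously differentiable and satisfies $\ell''\ge\beta(\ell')^2$ for $z\neq y$.

### 6.1 Algorithm

We run Algorithm 1 with a smaller $N$. In the analysis, we compare the true derivative at $z$ with the sampled derivative at a shifted point $z+\tau$. Curvature gives this difference a negative drift, which offsets the sampling noise.

### 6.2 Guarantees

**Theorem 2.** *If the loss is $\beta$-exp-concave, then Theorem 1 holds with label complexity*
$$O\left(\frac{\log^3(1/\epsilon)\,\log(1/(\epsilon\delta))}{\beta\epsilon}\right).$$

With Proposition 1, this determines the label complexity for every loss $|z-y|^p$. It is $\tilde\Theta(1/\epsilon^2)$ for $p=1$ and $\tilde\Theta(1/\epsilon)$ for each $p>1$. For the squared loss, local learning is polynomially cheaper than learning the whole function even when $L=1$.

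## 7 Estimating the Noise Rate

### 7.1 Inefficiency of the Reduction to Local Learning

Evaluating a local learner at $O(1/\epsilon^2)$ random points, as in [1], costs $\tilde O(1/\epsilon^4)$ labels even with Theorem 1. We avoid this product by writing the optimal loss as a sum of terms, each of which is as cheap to estimate as a coin bias.

### 7.2 A Multilevel Algorithm

Let $V(C)$ be the least total loss of an admissible function on the pool points of $C$. For an internal cell with halves $C_-$ and $C_+$, define
$$\Phi(C):=V(C)-V(C_-)-V(C_+).$$
For a leaf, let $\Phi(C)$ be the least total loss of a constant function. The sum of $\Phi$ over all cells telescopes to nearly the optimal loss on the pool.

Set $\Phi_0(C):=0$. For $j\ge1$, let $\Phi_j(C)$ be $\Phi(C)$ computed on one fresh subsample of $C$, in which each point is kept with probability $q=\min\{1,2^j/|C|\}$ and has weight $1/q$. Algorithm 2 combines many coarse estimates with a few fine ones.

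> **Algorithm 2: Noise Rate Estimation**
>
> 1. Set $K\gets2I+1$, $J\gets\lceil\log_2(64K^2/\epsilon^2)\rceil$, and $m_j\gets\lceil3200KJ2^{-j}/\epsilon^2\rceil$.
> 2. For each level $k$ and each $j\in\{1,\dots,J\}$, let $\bar Y_{k,j}$ be the average of $m_j$ independent copies of
>    $$Y_{k,j}=\frac{\Phi_j(C)-\Phi_{j-1}(C)}{|C|},$$
>    where $C$ is the level-$k$ cell of a uniformly random pool point.
> 3. Return $\sum_{k,j}\bar Y_{k,j}$.

We abort a run that would exceed eight times its expected label count, and report the median $\hat\nu$ of $O(\log(1/\delta))$ runs.

**Theorem 3.** *For every loss and every $D$, with the pool size of Theorem 1, we have $|\hat\nu-\nu|\le\epsilon$ with probability $\ge1-\delta$. The label requests are non-adaptive, and their number is*
$$O\left(\frac{\log^4(1/\epsilon)\,\log(1/\delta)}{\epsilon^2}\right).$$

## 8 Higher Dimensions

Now let $\mathcal H_L$ consist of the Euclidean $L$-Lipschitz functions $[0,1]^d\to[0,1]$, for fixed $d\ge2$. When $L=1$, the whole function can be learned from $\tilde O(1/\epsilon^d)$ random labels [19]. On the line, letting $L$ grow costs a local learner only logarithmic factors. In higher dimensions it costs a non-adaptive learner a polynomial factor, because the zigzag of Example 1 can run in a hidden direction.

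**Theorem 4.** *Fix $d\ge2$ and the absolute loss. For all sufficiently small $\epsilon$ and all $L\ge1/\epsilon$, every non-adaptive $(\epsilon,1/10)$-local learner has label complexity $\Omega_d(1/\epsilon^{d+1})$, whatever the size of its pool.*

## 9 Conclusion

We have determined, up to logarithmic factors, the label complexity of local learning and of noise rate estimation for Lipschitz functions on the line. The exact logarithmic factors remain open. In dimension $d\ge2$ our answer is partial: we do not know the optimal exponent, and Theorem 4 does not cover adaptive learners.

## 10 Appendix

### 10.1 Guarantees for the General Agnostic Algorithm

Write $t_i=Lx_i$ and $\ell_i(z)=\ell(z,y_i)$ for the pool examples. Let $\mathrm{OPT}$ be the minimum of $\sum_i\ell_i(f(t_i))$ over admissible $f$. Derivatives of convex functions are right derivatives, and $\|\cdot\|$ is the norm of $L^2[0,1]$. We first pass from $D$ to the pool.

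**Lemma 1.** *A pool of size $n=O((L+\log(1/\delta))/\epsilon^2)$ suffices for the following. With probability $\ge1-\delta/2$, every $f\in\mathcal H_L$ has average pool loss within $\epsilon/4$ of $\mathrm{err}(f)$.*

*Proof.* Split $[0,1]$ into $\lceil L\rceil$ equal intervals, containing $n_1,n_2,\dots$ pool points. On each interval, $f$ has total variation at most 1. Let $\sigma_i$ be independent random signs.

By summation by parts, $\sum\sigma_if(x_i)$ over the $k$th interval is at most twice the largest absolute partial sum of its signs. By Doob's inequality, this bound has expectation at most $4\sqrt{n_k}$. The Rademacher complexity $\mathfrak R$ of $\mathcal H_L$ is therefore at most $4\sqrt{\lceil L\rceil/n}$.

For a 1-Lipschitz loss with values in $[0,1]$, the uniform deviation is at most $2\mathfrak R+\sqrt{\ln(4/\delta)/(2n)}$ with probability $\ge 1-\delta/2$ [20]. ∎

Through Section 10.3, we regard the labeled pool as fixed and take expectations over the learner's coins. The following operation moves an admissible function onto a pin.

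**Definition 1.** For an admissible $f$, a point $a$ and a value $u\in[0,1]$, the *clamp of $f$ at $(a,u)$* is
$$t\mapsto\operatorname{median}\{f(t),\ u-|t-a|,\ u+|t-a|\}.$$

The clamp is admissible and equals $u$ at $a$. It differs from $f$ by at most $|f(a)-u|$ everywhere, and it equals $f$ wherever $|f(t)-u|\le|t-a|$.

Let $W(C)$ be the least total loss on the pool points of $C$ among admissible functions through the pins that Algorithm 1 places at the ends of $C$. Recall that $V(C)$ is the same minimum without pins.

**Lemma 2.** *With sums taken over top cells,*
$$\sum V(C)\le\mathrm{OPT}\le\sum W(C)\le\sum V(C)+2^{-I}n.$$

*Proof.* The first inequality follows by restricting a global minimizer to each cell. The second follows by joining the pinned minimizers.

For the third, clamp the minimizer defining $V(C)$ to $1/2$ at both ends of $C$. This changes it only at distance less than $1/2$ from an end. The $2^I$ choices of $s$ give disjoint sets of such points, so the chosen $s$ affects at most $2^{-I}n$ pool points. The loss at each changes by at most 1. ∎

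Next we describe the loss on a cell as a function of its midpoint value.

**Definition 2.** Fix an internal cell $C=[a,b)$ with midpoint $c$, pins $u$ and $u'$, and a number $B\ge0$. Given weights $\omega_i\ge0$, the *left profile* is the function of $z\in[0,1]$ given by
$$\min\Big\{B|f(a)-u|+\sum_{t_i\in[a,c)}\omega_i\,\ell_i(f(t_i))\ :\ f\text{ admissible},\ f(c)=z\Big\}.$$
The *right profile* uses $B|f(b)-u'|$ and the points of $[c,b)$ instead.

We write $F,G$ for the left and right profiles when all $\omega_i=1$. We write $\hat F,\hat G$ when $\omega_i=\xi_i/q$, where the $\xi_i$ are independent Bernoulli$(q)$ variables.

**Lemma 3.** *Let $B=|C|/q$, and let*
$$Z:=\{z\in[0,1]:\ |z-u|\le c-a,\ |z-u'|\le b-c\}.$$
*For $z\in Z$, the quantity $H(z):=F(z)+G(z)$ is the least loss on $C$ of an admissible function through both pins with $f(c)=z$. The same holds for $\hat H:=\hat F+\hat G$ and the weighted loss. Moreover, $H$ is $|C|$-Lipschitz on $Z$.*

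*Proof.* Suppose $f(c)=z\in Z$. Clamping $f$ at $(a,u)$ leaves $f(c)$ unchanged and removes the penalty $B|f(a)-u|$. It raises the loss by at most $|f(a)-u|\sum_i\omega_i\le B|f(a)-u|$. The left profile is therefore attained with $f(a)=u$, and the right profile is handled in the same way.

For the last claim, clamp the minimizer for $z$ at $(c,z')$, where $z'\in Z$. This preserves both pins and changes the loss by at most $|C|\,|z-z'|$. ∎

Profiles can be computed by a dynamic program. For $r\ge0$, define
$$(T_rP)(z):=\min\{P(w):\ w\in[0,1],\ |w-z|\le r\}.$$
To obtain the left profile, start from $B|z-u|$ and sweep from $a$ to $c$. Apply $T_r$ across each gap of length $r$, and add $\omega_i\ell_i$ at each pool point. The right profile is obtained by sweeping from $b$ to $c$. The next lemma shows that $T_r$ cannot amplify a discrepancy between derivatives.

**Lemma 4.** *Let $P,Q$ be convex Lipschitz functions on $[0,1]$, and let $r\ge0$ and $\tau\in[0,1)$. Then $T_rP$ and $T_rQ$ are convex and Lipschitz. Moreover, if $\varphi(x)=(x_+)^2$ or $\varphi(x)=\max\{e^{\theta x},1\}$ with $\theta>0$, then*
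$$\int_0^{1-\tau}\varphi\big((T_rP)'(z)-(T_rQ)'(z+\tau)\big)\,dz\ \le\ \int_0^{1-\tau}\varphi\big(P'(z)-Q'(z+\tau)\big)\,dz.$$

*Proof.* Let $z_0$ minimize $P$. Then $T_rP(z)$ equals $P(z+r)$ for $z<z_0-r$, equals $P(z-r)$ for $z>z_0+r$, and equals $P(z_0)$ in between. This function is convex and Lipschitz.

For $w\in\mathbb R$, the set $\{z\in[0,1):P'(z)\le w\}$ is an initial interval. Call its length $\mu_P(w)$. The formula for $T_rP$ gives
$$\mu_{T_rP}(w)=\operatorname{clip}\big(\mu_P(w)+r\operatorname{sgn}(w)\big),\tag{1}$$
where $\operatorname{sgn}(0)=1$ and $\operatorname{clip}$ is the projection onto $[0,1]$.

Fix $\kappa\ge0$. Since $(x-x'-\kappa)_+=\int\mathbf 1[x'\le w,\ x>w+\kappa]\,dw$, Tonelli's theorem gives
$$\int_0^{1-\tau}\big(P'(z)-Q'(z+\tau)-\kappa\big)_+dz=\int_{\mathbb R}\big(\mu_Q(w)-\mu_P(w+\kappa)-\tau\big)_+dw.\tag{2}$$

Now apply $T_r$ to both functions. By (1), $\mu_P(w+\kappa)$ is shifted by at least as much as $\mu_Q(w)$, and then both are clipped. Clipping is monotone and 1-Lipschitz, so $(\mu_Q(w)-\mu_P(w+\kappa))_+$ does not increase. Since $\tau\ge0$, the integrand on the right of (2) does not increase either.

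This proves the inequality for $\varphi(x)=(x-\kappa)_+$. The two stated cases follow from the identities
$$(x_+)^2=2\int_0^\infty(x-\kappa)_+\,d\kappa,\qquad\max\{e^{\theta x},1\}=1+\theta x_++\int_0^\infty\theta^2e^{\theta\kappa}(x-\kappa)_+\,d\kappa.\qquad∎$$

We can now bound the sampling error of a profile, with no dependence on the length of the cell.

**Lemma 5.** *The following hold for every $B\ge0$, and likewise for $G$ and $\hat G$.*

*(a) We have $\mathbb E\|\hat F'-F'\|^2\le|C|(1-q)/q$.*

*(b) Let $\tau\in[0,1)$, $\theta\ge1/|C|$ and $g\ge0$, and put*
$$X_i(z):=\ell_i'(z)-\frac{\xi_i}{q}\,\ell_i'(z+\tau).$$
*Suppose that $\mathbb Ee^{\theta X_i(z)}\le e^g$ for all $i$ and all $z\in(0,1-\tau)$. Then*
$$\Psi_F:=\frac1\theta\int_0^{1-\tau}e^{\theta(F'(z)-\hat F'(z+\tau))}\,dz\qquad\text{satisfies}\qquad\mathbb E\Psi_F\le3|C|\,e^{g|C|}.$$

*Proof.* Run the sweeps for $F$ and $\hat F$ together, and call the current functions $P$ and $\hat P$. Initially $P=\hat P$.

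(a) Apply Lemma 4 with $\tau=0$ and $\varphi(x)=(x_+)^2$, in both orders. This shows that $\|\hat P'-P'\|^2$ does not increase across a gap.

At pool point $i$, the difference $\hat P'-P'$ gains $(\xi_i/q-1)\ell_i'$. This term is centered and independent of the past, so the expected squared norm grows by at most $(1-q)/q$. There are at most $|C|$ pool points.

(b) Let $\varphi(x)=\max\{e^{\theta x},1\}$, and consider the potential
$$U:=\int_0^{1-\tau}\varphi\big(P'(z)-\hat P'(z+\tau)\big)\,dz.$$
Initially $U\le1$, because $P'$ is nondecreasing. By Lemma 4, $U$ does not increase across a gap.

At pool point $i$, the argument of $\varphi$ gains $X=X_i(z)$. This variable is independent of the past and has $\mathbb E|X|\le2$. For $x\ge0$,
$$\varphi(x+X)=e^{\theta(x+X)}+\big(1-e^{\theta(x+X)}\big)_+\le e^{\theta x}e^{\theta X}+\theta|X|.$$
Hence $\mathbb E\varphi(x+X)\le e^g\varphi(x)+2\theta$. This bound extends to $x<0$, since then $\varphi(x+X)\le\varphi(X)$ and $\varphi(x)=\varphi(0)$.

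Iterating over the pool points, the final potential satisfies
$$\mathbb EU\le e^{g|C|}(1+2\theta|C|)\le3\theta|C|\,e^{g|C|}.$$
The claim follows because $\Psi_F\le U/\theta$. ∎

We turn to the cost of placing a single pin.

**Definition 3.** The *regret* of an internal cell is $\mathrm{reg}(C):=W(C_-)+W(C_+)-W(C)$, which lies in $[0,|C|]$. We also set
$$\eta:=\frac{\epsilon}{16I},\qquad M:=\lceil\log_2(2/\eta)\rceil,\qquad\Lambda:=\ln\frac{48M}{\eta\delta}.$$

**Lemma 6.** *If $N=\lceil16\Lambda/\eta^2\rceil$, then every internal cell satisfies*
$$\mathbb E\big(\mathrm{reg}(C)-\eta|C|\big)_+\le\eta\delta|C|/2.\tag{3}$$

*Proof.* Condition on the pins of $C$, which are independent of $S_C$. If $|C|\le N$, then all labels in $C$ are used and the regret is zero. Otherwise let $q=N/|C|$.

By the Chernoff bound, more than $2N$ points are kept with probability at most $e^{-N/3}\le e^{-\Lambda}\le\eta\delta/4$. This event contributes at most $\eta\delta|C|/4$ to (3). It remains to prove the bound $\eta\delta|C|/4$ for the version of the algorithm that never discards $S_C$.

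By Lemma 3, that version places a pin $\hat z$ that minimizes $\hat H$ on $Z$. Its regret is $H(\hat z)-H(z^*)$, where $z^*$ minimizes $H$ on $Z$. The substitution $z\mapsto1-z$ exchanges the cases $\hat z>z^*$ and $\hat z<z^*$, and our argument will not use the tie-breaking rule. It therefore suffices to bound the contribution of the event $\hat z>z^*$ by $\eta\delta|C|/8$.

On this event the regret is $\int_{z^*}^{\hat z}H'$, and convexity gives $\hat H'\le0$ on $(z^*,\hat z)$. For $z\in(z^*,\hat z-\tau)$, it follows that
$$H'(z)\le\big[F'(z)-\hat F'(z+\tau)\big]+\big[G'(z)-\hat G'(z+\tau)\big].$$
Apply the inequality $x\le(\lambda+e^{\theta x-\lambda})/\theta$ to each bracket. For every interval $A\subseteq(z^*,\hat z-\tau)$ and every $\lambda\geq 0$, we obtain
$$\int_AH'\ \le\ \frac{2\lambda\operatorname{length}(A)}{\theta}+e^{-\lambda}(\Psi_F+\Psi_G).\tag{4}$$

Also, $e^x\le1+x+x^2$ for $|x|\le1$. Since $|\xi_i/q-1|\le1/q$, every $\theta\le q$ satisfies
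$$\mathbb Ee^{\theta X_i(z)}\le\exp\Big(-\theta\big(\ell_i'(z+\tau)-\ell_i'(z)\big)+\frac{\theta^2}{q}\,\ell_i'(z+\tau)^2\Big).\tag{5}$$

Now take $\tau=0$, $\lambda=2\Lambda$, $A=(z^*,\hat z)$ and $\theta=\sqrt{\Lambda N}/|C|$. Then $1/|C|\le\theta\le q$. By (5), Lemma 5(b) applies with $g=\theta^2/q=\Lambda/|C|$.

The first term in (4) is at most $4|C|\sqrt{\Lambda/N}\le\eta|C|$. The second has expectation at most $6|C|e^{-\Lambda}\le\eta\delta|C|/8$, as required. ∎

**Proof of Theorem 1.** Take $N$ as in Lemma 6. On a leaf, two admissible functions with the same pins differ by at most $2^{-I}$. The total pool loss of $\hat f$ is therefore at most
$$\sum_{\text{leaves}}W(C)+2^{-I}n\ =\ \sum_{\text{top}}W(C)+\sum_{\text{internal}}\mathrm{reg}(C)+2^{-I}n.$$
By Lemma 2, this is at most $\mathrm{OPT}+\epsilon n/4+\sum\mathrm{reg}(C)$.

There are $2I$ internal levels, and each partitions the pool. By (3) and Markov's inequality, $\sum(\mathrm{reg}(C)-\eta|C|)_+\le2I\eta n$ with probability $\ge1-\delta/2$. In that case the regrets sum to at most $4I\eta n=\epsilon n/4$.

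So $\hat f$ is $\epsilon/2$-optimal on the pool. Together with Lemma 1, this gives $\mathrm{err}(\hat f)\le\nu+\epsilon$ with probability $\ge1-\delta$.

A prediction requests at most $4IN=O(I^3\Lambda/\epsilon^2)$ labels, and $\Lambda=O(\log(1/(\epsilon\delta)))$. The requested labels are determined by $x$ and the preprocessing. ∎

### 10.2 Exp-Concave Guarantees

**Lemma 7.** *If the loss is $\beta$-exp-concave and $N=\lceil8M\Lambda/(\beta\eta)\rceil$, then (3) holds.*

*Proof.* Since $N\ge3\Lambda$, the proof of Lemma 6 applies unchanged through (5). It remains to bound the contribution of $\hat z>z^*$ by $\eta\delta|C|/8$.

Fix $i$, $\tau>0$ and $z\in(0,1-\tau)$. Put $v=\ell_i'(z)$ and $w=\ell_i'(z+\tau)$, so that $-1\le v\le w\le1$. The tangent inequalities for the positive concave function $E=e^{-\beta\ell_i}$ are
$$E(z)\le E(z+\tau)(1+\beta\tau w),\qquad E(z+\tau)\le E(z)(1-\beta\tau v).$$
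Multiplying them gives $(1+\beta\tau w)(1-\beta\tau v)\ge1$, that is, $\beta\tau vw\le w-v$. Hence
$$w^2=vw+w(w-v)\le\frac{2(w-v)}{\beta\tau}.$$
By (5), the choice $\theta=\beta\tau q/2$ gives $\mathbb Ee^{\theta X_i(z)}\le1$.

For $j=1,\dots,M$, take $\tau_j=2^{-j}$ and $\theta_j=\beta\tau_jq/2$. Since $\tau_j\ge\eta/4$, we have $\theta_j|C|\ge M\Lambda\ge1$. So Lemma 5(b) applies with $g=0$.

Up to finitely many points, $(z^*,\hat z)$ consists of the intervals
$$A_j:=(z^*,\hat z)\cap(\hat z-2\tau_j,\ \hat z-\tau_j),\qquad j=1,\dots,M,$$
and a final interval of length at most $2^{-M}\le\eta/2$. By Lemma 3, the final interval contributes at most $\eta|C|/2$ to $\int H'$.

Apply (4) to each $A_j$ with $\lambda=\Lambda$. The first terms sum to at most
$$\sum_{j=1}^M\frac{2\Lambda\tau_j}{\theta_j}=\frac{4M\Lambda|C|}{\beta N}\le\frac{\eta|C|}2.$$
The second terms have total expectation at most $6M|C|e^{-\Lambda}=\eta\delta|C|/8$. ∎

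**Proof of Theorem 2.** The error bound in Theorem 1 used $N$ only through (3), which Lemma 7 supplies. The label complexity is now $4IN=O(I^2M\Lambda/(\beta\epsilon))$, and $M=O(\log(1/\epsilon))$. ∎

### 10.3 Estimation Guarantees

**Lemma 8.** *For every cell $C$ and every $j\ge0$, we have $\mathbb E(\Phi_j(C)-\Phi(C))^2\le4|C|^22^{-j}$.*

*Proof.* For $j=0$, this follows from $0\le\Phi(C)\le|C|$. For $j\ge1$, the choice of $q$ gives $|C|(1-q)/q\le|C|^22^{-j}$.

Suppose $C$ is internal, and take the profiles with $B=0$. Then
$$\Phi(C)=\min(F+G)-(\min F+\min G),$$
and $\Phi_j(C)$ is the same expression in $\hat F$ and $\hat G$. The function $\hat F-F$ takes values in an interval of length at most $\|\hat F'-F'\|$, and similarly for $\hat G-G$. The changes in $\min(F+G)$ and in $\min F+\min G$ both lie in the sum of these two intervals. Hence
$$|\Phi_j(C)-\Phi(C)|\le\|\hat F'-F'\|+\|\hat G'-G'\|,$$
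and Lemma 5(a) gives the claim.

Suppose $C$ is a leaf. We use the constant 0 as a representative, and write $\ell_i(z)=\ell_i(0)+\int_0^z\ell_i'$. This gives
$$|\Phi_j(C)-\Phi(C)|\le\Big|\sum_i\Big(\frac{\xi_i}q-1\Big)\ell_i(0)\Big|+\Big\|\sum_i\Big(\frac{\xi_i}q-1\Big)\ell_i'\Big\|.$$
By independence, each of the two terms has second moment at most $|C|(1-q)/q$. ∎

**Proof of Theorem 3.** Summing over all cells,
$$\sum_C\Phi(C)=\sum_{\text{top}}V(C)+\sum_{\text{leaves}}\big(\Phi(C)-V(C)\big).$$
An admissible function varies by at most $2^{-I}$ on a leaf, so the last sum lies in $[0,2^{-I}n]$. By Lemma 2, $\frac1n\sum_C\Phi(C)$ is within $\epsilon/8$ of $\mathrm{OPT}/n$.

At each level, a cell is drawn with probability $|C|/n$. The sum over $j$ telescopes in expectation, so one run has mean $\frac1n\sum_C\mathbb E\Phi_J(C)$. By Lemma 8, this is within $2K2^{-J/2}\le\epsilon/4$ of $\frac1n\sum_C\Phi(C)$.

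Lemma 8 also gives $\mathbb EY_{k,j}^2\le4(1+\sqrt2)^22^{-j}\le25\cdot2^{-j}$. The variance of a run is therefore at most
$$K\sum_{j=1}^J\frac{25\cdot2^{-j}}{m_j}\le\frac{\epsilon^2}{128}.$$
By Chebyshev's inequality, a run is within $\epsilon/4$ of its mean with probability $\ge7/8$.

The expected number of labels in a run is at most
$$K\sum_{j=1}^J2^{j+1}m_j=O\Big(\frac{K^2J^2}{\epsilon^2}+K2^J\Big)=O\Big(\frac{\log^4(1/\epsilon)}{\epsilon^2}\Big).$$
By Markov's inequality, a run is aborted with probability at most $1/8$, in which case it returns 0.

Each run is thus within $3\epsilon/4$ of $\mathrm{OPT}/n$ with probability $\ge3/4$. By Hoeffding's inequality, so is the median with probability $\ge1-\delta/2$. Finally, Lemma 1 gives $|\mathrm{OPT}/n-\nu|\le\epsilon/4$ with probability $\ge1-\delta/2$. ∎

### 10.4 Lower Bounds

**Proof of Proposition 1.** Let the marginal be a point mass, and let $y$ be Bernoulli$(\pi)$. Distinguishing two values $\pi,\pi'\in[1/8,7/8]$ with error probability $\delta\le1/10$ takes $\Omega(\log(1/\delta)/(\pi-\pi')^2)$ labels [21].

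For the absolute loss, predicting $z$ has error $\pi+(1-2\pi)z$. An $\epsilon$-optimal prediction therefore distinguishes $\pi=1/2+2\epsilon$ from $\pi=1/2-2\epsilon$. An $\epsilon$-accurate estimate of $\nu$ distinguishes $\pi=1/4$ from $\pi=1/4+3\epsilon$.

For $p>1$ and $\pi=1/2+\sigma$, the error is convex in $z$. It has derivative $-2^{2-p}\sigma$ at $1/2$, and its second derivative is bounded on $[1/4,3/4]$. For small $\sigma>0$, every $z\le1/2$ thus has excess error at least $c_p\sigma^2$, for some $c_p>0$. By symmetry, an $\epsilon$-optimal prediction distinguishes $\pi=1/2\pm\sigma$ when $\sigma=\sqrt{2\epsilon/c_p}$. ∎

For Theorem 4, we formalize the zigzag of Example 1. If $y\in\{0,1\}$ and $h(x):=\mathbb E[2y-1\mid x]$, then under the absolute loss $\mathrm{err}(f)$ equals a constant minus $\mathbb E[h(x)f(x)]$.

**Definition 4.** A *wire* is a sequence of at least $2m$ distinct points $p_1,p_2,\dots$ with consecutive distances $1/(2L)$. Its first $m$ points form its *head*, and its last $m$ points form its *tail*. Given a sign $b$ and $0<\gamma\le1/(12m)$, set
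$$h(p_i):=\frac{(-1)^i\deg(p_i)}4+b\gamma\,\mathbf 1[p_i\in\text{tail}],\qquad f_b(p_i):=\frac{1+b}4+\frac12\mathbf 1[i\text{ even}],$$
where $\deg$ is 1 at the two ends of the wire and 2 elsewhere.

**Lemma 9.** *For every $f\in\mathcal H_L$ and every $i$,*
$$\sum_kh(p_k)\big(f_b(p_k)-f(p_k)\big)\ge\gamma m\,|f_b(p_i)-f(p_i)|.$$

*Proof.* Let $e_k=f_b(p_k)-f(p_k)$ and $T=\sum_k|e_{k+1}-e_k|$. On each consecutive pair, the Lipschitz condition gives $e_{\text{even}}-e_{\text{odd}}\ge0$. The alternating part of $h$ therefore contributes exactly $T/4$ to the sum.

If $b=1$, then $f_b=1$ at even points. If $b=-1$, then $f_b=0$ at odd points. In both cases some index $k_0$ has $be_{k_0}\ge0$, and so $be_i\ge-T$. It follows that $be_i\ge|e_i|-2T$, and hence that $be_k\ge|e_i|-3T$ for every $k$.

The whole sum is thus at least $T/4+\gamma m(|e_i|-3T)\ge\gamma m|e_i|$. ∎

**Proof of Theorem 4.** Set
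$$\rho:=\frac1{(d+1)5^{d-1}},\qquad\gamma:=\frac{40\epsilon}\rho,\qquad m:=\Big\lfloor\frac1{12\gamma}\Big\rfloor,$$
and take $\epsilon$ small enough that $m\ge1$. Let the marginal be uniform on the grid
$$\{1,\dots,(d+1)m\}\times\{0,\dots,5m-1\}^{d-1},$$
scaled by $1/(2L)$. This lies in $[0,1]^d$ because $L\ge1/\epsilon$. We call the first grid coordinate the *column*.

For each $v\in\{0,\dots,m-1\}^{d-1}$, fix a monotone lattice path $P_v$ from $(1,0)$ to $((d+1)m,v)$. We require it to make at most one transverse step in each column, and to make such steps only in columns $m+1,\dots,dm$. This is possible because $\|v\|_1\le(d-1)m$.

The wires are the translates $P_v+(0,4j)$ for $j\in\{0,\dots,m-1\}^{d-1}$. Their heads do not depend on $v$, and together form a $\rho$ fraction of the grid. Within two adjacent columns, $P_v$ moves transversally by at most 2. Distinct wires are therefore at least two grid units apart.

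Draw $v$ and the signs $b_j$ independently and uniformly. Define $h$ on wire $j$ by Definition 4 with sign $b_j$, and set $h=0$ off the wires.

Let $f^*=f_{b_j}$ on wire $j$. Its values differ by at most $1/2$ within a wire and by at most 1 between wires, so it is $L$-Lipschitz. By McShane's extension theorem and truncation, it extends to a member of $\mathcal H_L$. Averaging Lemma 9 over each head and summing over the wires gives, for every $f\in\mathcal H_L$,
$$\mathrm{err}(f)-\nu\ \ge\ \mathrm{err}(f)-\mathrm{err}(f^*)\ \ge\ \gamma\rho\ \mathbb E_x|f(x)-f^*(x)|,$$
where $x$ is a uniformly random head point.

If $f$ is $\epsilon$-optimal, this expectation is at most $1/40$. So $|f(x)-f^*(x)|<1/4$ on at least $9/10$ of the head points. At such a point $f(x)$ determines the sign of the wire, because $f_{+1}-f_{-1}=1/2$. A local learner run at a random head point therefore recovers the sign of its wire with probability at least $0.81$.

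Now suppose the learner is non-adaptive with label complexity $Q$, and let $x$ lie on wire $j$. Its requests are independent of $v$, and the $m^{d-1}$ possible tails of wire $j$ are disjoint. The number $Q'$ of requests that land in the actual tail thus satisfies $\mathbb EQ'\le Q/m^{d-1}$.

Condition on $x$, $v$, the unlabeled pool, the coins and the other signs. Only those $Q'$ labels depend on $b_j$. For each of them, the two possible Bernoulli parameters lie in $[1/8,7/8]$ and differ by $\gamma$, so their KL divergence is at most $10\gamma^2$. By the inequalities of Pinsker and Jensen, the probability of recovering $b_j$ is at most
$$\frac12+\frac12\sqrt{5\gamma^2Q/m^{d-1}}.$$
Comparing with $0.81$ gives $Q\ge m^{d-1}/(14\gamma^2)=\Omega_d(1/\epsilon^{d+1})$. ∎
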